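# A Short Proof of CAB Optimality for Two Time-Shared Heterogeneous Processors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Marculescu showed that their policy CAB maximizes the throughput of a closed system with two task types and two processor types. Their derivation uses a Markov chain, a continuous relaxation, a stationary point and a Hessian test. We replace it with one termwise inequality and the law of large numbers. Under processor sharing, the proof covers every case of their theorem, every task size distribution with finite positive mean, and every competing policy. When CAB chooses Best-Fit, the proof also covers every work-conserving processing order. The original theorem asserts the same independence of the order when CAB chooses Accelerate-the-Fastest, and we show that this clause is false. Under First-Come-First-Serve, CAB remains the best static policy, but a dynamic policy can beat it.

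## 1 INTRODUCTION

On a platform that combines a CPU with a GPU, some tasks run faster on one device and some on the other. The obvious policy, Best-Fit (BF), sends each task to the device it prefers. Chen and Marculescu [1] found that this can be the wrong choice. If one task type is faster than the other on *both* processors, it is best to reserve one processor for a single fast program and let all other programs share the second. They call this Accelerate-the-Fastest (AF). Their main theorem says that choosing between AF and BF (CAB), according to the ordering of the four processing rates, maximizes throughput.

There is a short reason for this. Measure throughput against an ideal in which both processors run only fast tasks. Under time sharing, each slow task costs its rate deficit divided by the number of tasks on its processor. AF gives every slow task both the smallest possible deficit and the largest divisor that leaves neither processor empty.

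## 2 RELATED WORK AND PAPER CONTRIBUTIONS

The model, the policy and the optimal throughput formulas are due to Chen and Marculescu [1, Lemmas 2–4 and Table 1]. So is the observation that a time average cannot exceed the value of the best state. To find that state, they treat task counts as real variables, solve for a stationary point, and distinguish seven subcases. A Hessian test places the maximum on the boundary, and the boundary maxima are then stated without calculation. Their companion paper [2] treats more processor types heuristically and repeats the claim that the processing order is irrelevant. We know of no other proof of the CAB theorem.

The closest earlier result comes from wireless networks. Thangaraj and Vaze [3, Proposition 1 and Lemma 2] maximize the same sum of averages when each user has the same rate at every basestation. Their optimum isolates the best users and pools the rest, as AF does. Their proof clears denominators and bounds each rate by the largest one. We also compare with the largest rate, but do so task by task, which removes the algebra and allows different processors (see Remark 1).

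Equal time shares give an arithmetic mean of rates, whereas taking turns gives a harmonic mean. This distinction, used in Section 4, is familiar from multi-rate wireless LANs [4,5]. The argument of Lemma 1 and the inspection paradox behind Example 2 are standard renewal theory [6].

This paper contributes the following:

1. A self-contained proof of the CAB theorem, for processor sharing in the AF cases and for all work-conserving orders in the other cases. The optimization reduces to the single inequality (4).
2. Two counterexamples to the remaining clause of the original theorem, that AF is optimal under every work-conserving order. This is the only part of that theorem that we do not prove.
3. A proof, by the same method, that CAB is optimal among static policies under First-Come-First-Serve (FCFS), the order used in the hardware experiments of [1].

Section 3 contains the model and the whole proof. Section 4, on which that proof does not depend, examines other processing orders. Section 5 concludes.

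## 3 OPTIMAL SCHEDULING FOR TWO PROCESSOR TYPES

### 3.1 The Closed Network

There are two processors, P1 and P2, and $N=N_1+N_2$ programs, of which $N_i\ge 1$ have type $i$. A program is an infinite sequence of tasks of its type, each released when the previous one finishes. Thus, as in [1], exactly $N_i$ tasks of type $i$ are always present.

The task sizes $s_1,s_2,\ldots\ge 0$ of each program are assumed only to satisfy

$$\frac{s_1+\cdots+s_n}{n}\longrightarrow 1. \tag{1}$$

By the strong law of large numbers, (1) holds almost surely for independent sizes drawn from any distribution with finite positive mean. We simply take the mean size of each type as its unit of work.

**Definition 1** (Policy). A policy assigns each task, including the initial ones, to a processor on release. It may be randomized and may know all future sizes. It is *static* if it ties each program to one processor.

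**Definition 2** (Processing order). A processing order divides a processor's time among the tasks assigned to it. All orders considered are *work-conserving*: a nonempty processor is fully used. *Processor sharing* (PS) gives its tasks equal shares.

**Definition 3** (System throughput). If $C(t)$ tasks finish by time $t$, the throughput is $X_{sys}=\limsup_{t\to\infty}C(t)/t$.

### 3.2 Heterogeneous System Modeling

**Definition 4** (Rates and affinity). A type-$i$ task with a share $\theta$ of processor $j$ receives work at rate $\theta\mu_{ij}$, where $\mu_{ij}>0$. The system has *affinity* if $\mu_{11}>\mu_{12}$ and $\mu_{22}>\mu_{21}$. The *gap* on processor $j$ is

$$\delta_j=\mu_{1j}-\mu_{2j}.$$

Adding the two affinity inequalities gives $\delta_1>\delta_2$.

**Definition 5** (System state). Let $N_{ij}$ be the number of type-$i$ tasks on processor $j$, and let $n_j=N_{1j}+N_{2j}$. The state $S=(N_{11},N_{22})$ determines all of these numbers.

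A static policy holds the system in one state, and every state can be held in this way. Under PS, the total work rate in state $S$ is

$$X(S)=\sum_{j:\,n_j>0}\frac{N_{1j}\mu_{1j}+N_{2j}\mu_{2j}}{n_j}=\sum_{j:\,n_j>0}\left(\mu_{1j}-\frac{\delta_jN_{2j}}{n_j}\right). \tag{2}$$

This is the function maximized in [1]. The next lemma lets us count work instead of tasks.

**Lemma 1.** *Under any policy and order, the number of tasks a program has finished by time $t$ differs by $o(t)$ from the work it has received. Hence the total work $W(t)$ satisfies*

$$C(t)=W(t)+o(t). \tag{3}$$

**Proof.** A program that has received work $w$ and finished $n$ tasks satisfies
$$s_1+\cdots+s_n\le w\le s_1+\cdots+s_{n+1}.$$
By (1), as $t\to\infty$, either $n$ and $w$ both stay bounded or $n/w\to1$. Since $w\le t\max_{i,j}\mu_{ij}$, in both cases $n-w=o(t)$. Summing over the $N$ programs gives (3). □

### 3.3 Optimal Performance

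CAB is the static policy that holds the state listed in Table 1. It is BF in case (a) and AF in cases (b) and (c).

**Table 1: The state held by CAB and the resulting throughput.**

| Case | Condition | State | $X_{max}$ |
|---|---|---|---|
| (a) Unbiased | $\delta_1\ge0\ge\delta_2$ | $(N_1,N_2)$ | $\mu_{11}+\mu_{22}$ |
| (b) P1-biased | affinity and $\delta_2>0$ | $(1,N_2)$ | $\mu_{11}+\dfrac{(N_1-1)\mu_{12}+N_2\mu_{22}}{N-1}$ |
| (c) P2-biased | affinity and $\delta_1<0$ | $(N_1,1)$ | $\mu_{22}+\dfrac{(N_2-1)\mu_{21}+N_1\mu_{11}}{N-1}$ |

Every system with affinity falls into exactly one case. Case (a) includes four of the six classes in [1]: homogeneous and big.LITTLE-like systems ($\delta_1=\delta_2=0$), and symmetric and general-symmetric systems ($\delta_1>0>\delta_2$).

**Theorem 1** (CAB optimality). *Let the task sizes satisfy (1). Let the processing order be any work-conserving order in case (a), and PS in cases (b) and (c). Then every policy has $X_{sys}\le X_{max}$, and under CAB, $C(t)/t\to X_{max}$. If $\delta_1=\delta_2=0$, every policy that keeps both processors nonempty is optimal.*

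**Proof.** By (3), it suffices to show that the work rate never exceeds $X_{max}$ and always equals it under the stated policies.

*Case (a).* The larger of the two rates on processor $j$ is $\mu_{jj}$, so the work rate is at most $\mu_{11}+\mu_{22}$. BF attains this. If both gaps vanish, so does every state with both processors nonempty.

*Case (b).* By (2), $X(1,N_2)=X_{max}$. If both processors are nonempty, then $n_1,n_2\le N-1$. Since $\delta_1>\delta_2>0$ and $N_{21}+N_{22}=N_2$,

$$\boxed{\;\mu_{11}+\mu_{12}-X(S)=\frac{\delta_1N_{21}}{n_1}+\frac{\delta_2N_{22}}{n_2}\ \ge\ \frac{\delta_2N_2}{N-1}.\;} \tag{4}$$

Equality holds at $(1,N_2)$, where $N_{21}=0$ and $n_2=N-1$. Hence $X(S)\le X(1,N_2)$.

If one processor is empty, then $X(S)\le\mu_{11}<X_{max}$, because $\mu_{11}>\mu_{12}>\mu_{22}>\mu_{21}$.

*Case (c).* Exchange the labels 1 and 2 of both the task types and the processors in case (b). □

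**Remark 1.** Inequality (4) could also be deduced from the two-basestation lemma of [3], by lowering $\delta_1$ to $\delta_2$ and shifting one processor's rates by a constant. The direct argument is shorter than the proof of that lemma, and it proves the lemma too. Split rates $w_1\ge\cdots\ge w_N$ into two nonempty groups, and let $d_p$ be the size of the group containing user $p$. The two group averages sum to
$$2w_1-\sum_p\frac{w_1-w_p}{d_p}\ \le\ 2w_1-\sum_p\frac{w_1-w_p}{N-1},$$
with equality when user 1 is alone.

### 3.4 Optimal Energy and Energy-Delay Product

Two power models are singled out in [1]. With *constant power*, each processor draws power $k$ at all times, which is the accounting in [1, Eq. (22)]. With *proportional power*, processor $j$ draws $k\mu_{ij}$ while serving type $i$.

Let $E$ be the lower limit, as $t\to\infty$, of the energy used per finished task. Following [1], take the delay to be $N/X_{sys}$, as given by Little's Law. The energy-delay product is then $\mathrm{EDP}=EN/X_{sys}$.

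**Corollary 1.** *Under the hypotheses of Theorem 1, CAB minimizes delay, $E$ and EDP in both power models.*

**Proof.** The energy used by time $t$ is $2kt$ in the first model and $kW(t)$ in the second. Since $W(t)\ge t\min_{i,j}\mu_{ij}$, equation (3) gives $E=2k/X_{sys}$ and $E=k$, respectively. All three quantities are therefore nonincreasing functions of $X_{sys}$. □

## 4 THE CASE OF OTHER PROCESSING ORDERS

### 4.1 Arbitrary Work-Conserving Orders

Lemma 3 of [1] argues that all work-conserving orders complete the same amount of work in a fixed state. They do keep a processor busy for the same *time*. The work done, however, depends on how that time is divided between task types with different rates. In the biased cases this can change the optimal state.

Both examples below use $N_1=2$, $N_2=1$ and the P1-biased matrix simulated in [1]:

$$\mu=\begin{pmatrix}20&15\\3&8\end{pmatrix}.$$

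**Example 1** (Another static policy beats CAB). Whenever both types are present on processor $j$, let it give $9/10$ of its time to type $j$ and $1/10$ to the other type. Otherwise let it use PS. This order is work-conserving. By Lemma 1, for any sizes satisfying (1), CAB has throughput
$$20+(0.9\cdot8+0.1\cdot15)=28.7.$$
Moving the type-2 program to P1 gives
$$(0.9\cdot20+0.1\cdot3)+15=33.3.$$
Cases (b) and (c) of Theorem 1 therefore cannot be extended to all work-conserving orders.

### 4.2 First-Come-First-Serve

Under FCFS, formula (2) no longer gives the throughput. The termwise comparison still applies to static policies.

**Theorem 2.** *Let both processors use FCFS and let the sizes satisfy (1). In each case of Table 1, CAB maximizes throughput among static policies.*

**Proof.** Theorem 1 covers case (a), so by symmetry consider case (b). The programs tied to a nonempty processor $j$ take turns, so each has finished $c_j(t)+O(1)$ tasks by time $t$, for a common $c_j(t)$. By Lemma 1, each has received work $c_j(t)+o(t)$. Adding their service times gives
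$$t=c_j(t)\left(\frac{N_{1j}}{\mu_{1j}}+\frac{N_{2j}}{\mu_{2j}}\right)+o(t).$$
The throughput of processor $j$ is thus the harmonic mean

$$H_j=\frac{n_j}{N_{1j}/\mu_{1j}+N_{2j}/\mu_{2j}}. \tag{5}$$

Put $r_j=\mu_{2j}/\delta_j$. Since $\mu_{21}<\mu_{22}$ and $\delta_1>\delta_2>0$, we have $0<r_1<r_2$. If both processors are nonempty, then

$$\mu_{1j}-H_j=\frac{\mu_{1j}N_{2j}}{r_jn_j+N_{2j}}\ \ge\ \frac{\mu_{12}N_{2j}}{r_2(N-1)+N_2},\qquad j=1,2. \tag{6}$$

The sum of the two right-hand sides does not depend on the state, and both inequalities are equalities at $(1,N_2)$. If one processor is empty, the throughput is at most $\mu_{11}$, which CAB obtains from P1 alone. □

The restriction to static policies cannot be dropped.

**Example 2** (A dynamic policy beats CAB under FCFS). Let all sizes be independent. Each is $0$ with probability $54/55$ and is otherwise exponential with mean $55$, so the mean size is 1. By (5), CAB has throughput
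$$20+\frac{2}{1/15+1/8}=\frac{700}{23}<31.$$

Now tie one type-1 program to each processor, and send the tasks of the type-2 program alternately to P1 and P2. After time zero, a type-2 task arriving at processor $j$ almost surely finds a type-1 task of positive size in service. By memorylessness, its wait is exponential with mean $55/\mu_{1j}$, independently of the program's earlier waiting and service times.

In each round of two tasks, the type-2 program therefore waits for a mean time of $55(1/20+1/15)=154/24$. It is served for a mean time of $1/3+1/8=11/24$. By the strong law, it spends a fraction $154/165=14/15$ of the time waiting. While it waits, both processors serve type 1, at total rate 35. Lemma 1 gives, almost surely,
$$X_{sys}\ge\frac{14}{15}\cdot35>32.$$

## 5 CONCLUSION AND FUTURE WORK

The optimality of CAB under processor sharing rests on two observations. In the unbiased case, each processor can run at its own best rate. In the biased cases, AF minimizes the cost of every slow task at once. Counting work instead of tasks carries both conclusions to all size distributions with finite positive mean.

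BF is optimal in its case under every work-conserving order, whereas the optimality of AF depends on the order. Under FCFS, AF is the best static policy in the biased cases but can lose to a dynamic one. We leave open which size distributions make it optimal among all policies under FCFS that do not know the task sizes in advance.
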